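# Optimization over the Efficient Set: Sharp Error of a Single Linear Program under Gaussian Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson and Sayin showed that the problem (P) of maximizing a linear function over the efficient set of a multiple objective linear program reduces to three linear programs when there are two criteria and the objective is a combination of them. We ask how much a rule of this kind loses, for random data, outside that special case. The feasible set is any polytope in a ball of radius $R$, the $p$ criterion vectors are independent standard Gaussian vectors, and the objective is a fixed normalized combination of these and one further Gaussian vector. If the relaxation of (P) has expected value $R\sqrt k$, then one weighted-sum linear program gives an efficient point with expected error at most $R[\sqrt{(p-1)\ln(1+k/p)}+O(\sqrt p)]$. Up to its last term, this bound is attained for an objective independent of the criteria. For fixed $p$ and every fixed combination, the exact coefficient of $R\sqrt{\ln k}$ in the worst-case error is found. A covering theorem for the efficient set gives a related bound for criteria with independent bounded entries of bounded density and an independent, centered objective.

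**Key Words.** Multiple criteria decision making, efficient set, linear programming relaxation, random criteria, Gaussian width.

## 1. Introduction

The problem (P) of maximizing a linear function over the efficient set of a linear program with $p\ge2$ criteria goes back to Philip (Ref. 1) and Benson (Ref. 2). Its feasible region is usually nonconvex, and the problem is NP-hard (see, for instance, Ref. 3). It is therefore useful to know when ordinary linear programming is enough.

Benson and Sayin (Ref. 4) identified four such situations; see also Ecker and Song (Ref. 5). In one, the relaxation obtained by dropping the efficiency requirement is exact. In another, $p=2$ and the objective depends linearly on the criteria. Their Theorem 3.3 then places an optimal solution among the optimal solutions of three linear programs: the relaxation and the two single-criterion problems. Nothing is asserted when either hypothesis fails.

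This paper asks how large the error of such a rule typically is when the hypotheses do fail. We keep the polyhedron arbitrary and draw the criteria at random. Random test problems have long been used in this field, and Steuer (Ref. 6) observed on them that near-optimal efficient points should be comparatively easy to find for linear objectives.

For the Gaussian model of Section 2, with a polyhedron of radius $R$ and expected relaxation value $R\sqrt k$, we show that a single weighted-sum program has expected error at most

$$R\left[\sqrt{(p-1)\ln(1+k/p)}+O(\sqrt p)\right].$$

The numbers of variables, constraints, and extreme points do not appear. In the bicriterion case with linear dependence, this program is one of the three of Benson and Sayin. The bound is sharp, including its leading constant. For fixed $p$ and $k\to\infty$, we also find how the worst-case constant depends on the objective.

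The closest earlier results known to us are of two kinds. First, the Gaussian form of Dvoretzky's theorem (Refs. 7–8) says that the outcome set is nearly a ball when $k$ is much larger than $p$. This yields an error of order $R(pk)^{1/4}$ (Remark 4.1), whereas our bound is logarithmic in $k$. The related theory of random cones (Ref. 9) estimates the chance that a given point is efficient, but not the optimal value of (P).

Second, for polytopes with 0–1 extreme points and fixed $p$, the expected number of efficient extreme points is polynomial in the dimension (Refs. 10–11). This bounds the optimal value for an independent, centered objective. For general polytopes no such count exists, even in the plane. We replace it by a covering theorem valid for all polytopes.

Our proofs use the rotation argument of Maurey and Pisier (Ref. 12), in the manner of Schechtman (Ref. 8). The use of hypercontractivity to separate the maximizers of correlated objectives is familiar from Chatterjee (Ref. 13). The covering theorem uses Minty's parametrization of monotone sets (Ref. 14).

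Section 2 describes the model, and Section 3 contains the lemmas. The main theorems and a solution procedure appear in Section 4. Section 5 concludes.

## 2. Definitions and Preliminaries

Let $X\subseteq\mathbb R^n$ be a compact polyhedron with at least two points, contained in the Euclidean ball of radius $R$ about the origin. Let $C$ be the matrix with rows $c_1^T,\dots,c_p^T$, where $p\ge2$.

**Definition 2.1.** A point $x\in X$ is efficient if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. The set of efficient points is denoted by $X_E$.

We study the problem and its relaxation,

$$(\mathrm P)\quad v=\max_{x\in X_E}\langle d,x\rangle,\qquad\qquad(\mathrm{LP}_{UB})\quad UB=\max_{x\in X}\langle d,x\rangle .$$

Every efficient point maximizes a positively weighted sum of the criteria over $X$ (Ref. 15). Conversely, a unique maximizer of a nonnegatively weighted sum is clearly efficient.

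Let $h(g)=\max_{x\in X}\langle g,x\rangle$. This function is $R$-Lipschitz. For almost every $g$, the maximizer $x(g)$ is unique and equals $\nabla h(g)$.

**Definition 2.2.** In the Gaussian model, $c_1,\dots,c_{p+1}$ are independent standard Gaussian vectors in $\mathbb R^n$, and

$$d=G(\omega),\qquad\text{where}\quad G(\xi)=\sum_{i=1}^{p+1}\xi_ic_i$$

and $\omega\in\mathbb R^{p+1}$ is a fixed unit vector.

Thus $\omega_{p+1}=0$ gives linear dependence of $d$ on the criteria, and $\omega_{p+1}=1$ makes $d$ independent of them. This model is assumed except in Lemma 3.5, Theorem 4.4, and Example 4.1. Put

$$W=\mathbb E\,UB,\qquad k=(W/R)^2\le n.$$

For the cube $[-1,1]^n$ with $R=\sqrt n$, we have $k=2n/\pi$. For the standard simplex with $R=1$, we have $k\sim2\ln n$.

Define the weight set

$$\Lambda=\{\lambda\in\mathbb R^{p+1}\mid\lambda\ge0,\ \lambda_{p+1}=0,\ |\lambda|=1\}.$$

For $\lambda\in\Lambda$, let $X(\lambda)$ be the optimal solution set of

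$$(\mathrm{LP}_\lambda)\quad\max\ \langle G(\lambda),x\rangle,\quad\text{s.t. }x\in X.$$

Let $\lambda^\circ$ maximize $\langle\omega,\lambda\rangle$ over $\Lambda$, and let $\kappa$ be the maximum. Let $m$ be the number of indices $i\le p$ with $\omega_i\ge0$. Three cases arise, and to each we attach an exponent $\nu$.

**Case A.** Some $\omega_i$, $i\le p$, is positive. Then $\kappa>0$ and $\lambda_i^\circ=\max\{\omega_i,0\}/\kappa$ for $i\le p$. Put $\nu=(m-1)/2$.

**Case B.** The largest of $\omega_1,\dots,\omega_p$ is zero. Then $\kappa=0$, and we take $\lambda^\circ$ to be a corresponding coordinate vector. Put $\nu=m-1$.

**Case C.** All of $\omega_1,\dots,\omega_p$ are negative. Then $\kappa$ is the largest of them, and $\lambda^\circ$ is a corresponding coordinate vector. Put $\nu=0$.

The point $x^\circ=x(G(\lambda^\circ))$ is almost surely efficient. For unit vectors $\xi$ and $\lambda$, the vector $G(\xi-\langle\xi,\lambda\rangle\lambda)$ is independent of $G(\lambda)$. Hence

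$$\mathbb E\langle G(\xi),x(G(\lambda))\rangle=W\langle\xi,\lambda\rangle.\tag{1}$$

**Definition 2.3.** The expected error of $(\mathrm{LP}_{\lambda^\circ})$ is

$$\operatorname{err}(X)=\mathbb E\,[v-\langle d,x^\circ\rangle]=\mathbb Ev-\kappa W\ \ge0.$$

Translating $X$ changes neither $W$ nor $\operatorname{err}(X)$, so centering the ball at the origin loses nothing.

The letter $K$ denotes a positive absolute constant whose value may change between occurrences. A random variable $Z$ is $s$-subgaussian if $\mathbb Ee^{\beta Z}\le e^{\beta^2s^2/2}$ for all real $\beta$. We use four standard facts (Refs. 16–17), in which $g$ is standard Gaussian.

**(G1)** If $f$ is $L$-Lipschitz, then $f(g)-\mathbb Ef(g)$ is $L$-subgaussian.

**(G2)** The maximum of $T$ variables, each $s$-subgaussian, has mean at most $s\sqrt{2\ln T}$.

**(G3)** If $z^1,\dots,z^T$ have mutual distances at least $s\sqrt2$, then $\mathbb E\max_j\langle g,z^j\rangle\ge s(\sqrt{2\ln T}-K)$. This is the Sudakov–Fernique comparison with independent normal variables.

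**(G4)** If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$, then $\Pr(g\in A,\ g'\in A)\le\Pr(g\in A)^{2/(1+\rho)}$ for every Borel set $A$. This follows from hypercontractivity.

## 3. Theoretical Prerequisites

Throughout this section, $R=1$. Let $F(\xi)=h(G(\xi))$. The first two lemmas are known (cf. Refs. 8, 12), and their short proofs are included for completeness.

**Lemma 3.1.** If the unit vectors $\xi,\xi'$ make an angle $\theta$, then $F(\xi')-F(\xi)$ is $\theta$-subgaussian.

**Proof.** Let $\xi(s)$, $0\le s\le\theta$, be a unit-speed great-circle arc from $\xi$ to $\xi'$. By Fubini's theorem, almost surely $h$ is differentiable at $G(\xi(s))$ for almost every $s$. Therefore

$$F(\xi')-F(\xi)=\int_0^\theta\big\langle x(G(\xi(s))),\,G(\dot\xi(s))\big\rangle\,ds.$$

For each $s$, the vectors $G(\xi(s))$ and $G(\dot\xi(s))$ are independent and standard Gaussian. The integrand is thus 1-subgaussian, and Jensen's inequality completes the proof. $\square$

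For $0<r\le2$, let $\Omega(r)$ be the supremum of $F(\xi)-F(\xi')$ over unit vectors with $|\xi-\xi'|\le r$.

**Lemma 3.2.** We have

$$\mathbb E\,\Omega(r)\le Kr\sqrt{p\ln(4/r)},\qquad\mathbb E\sup_{|\xi|=1}|F(\xi)-W|\le K\sqrt p.$$

**Proof.** For $j\ge0$, choose an $r2^{-j}$-net of the unit sphere with at most $(2^{j+2}/r)^{p+1}$ points. Let $\pi_j$ map each unit vector to a nearest net point.

Write $F(\xi)-F(\xi')$ as $F(\pi_0\xi)-F(\pi_0\xi')$ plus two telescoping series. Each term of level $j$ is an increment of $F$ over one of at most $(2^{j+2}/r)^{2p+2}$ pairs at distance at most $3r2^{-j}$. By Lemma 3.1 and (G2),

$$\mathbb E\,\Omega(r)\le K\sum_{j\ge0}r2^{-j}\sqrt{p\ln(2^{j+2}/r)}\le Kr\sqrt{p\ln(4/r)}.$$

The second estimate follows from the case $r=2$ and (G1). $\square$

Now set

$$a=3+\sqrt{k/p},\qquad t=1/a,\qquad\delta=t/\ln a.$$

Let $\Lambda_0$ be a maximal subset of $\Lambda$ with mutual distances at least $\delta$. Every point of $\Lambda$ is within $\delta$ of $\Lambda_0$. In $\mathbb R^p$, the open balls of radius $\delta/2$ about the points of $\Lambda_0$ are disjoint and lie between the spheres of radii $1\pm\delta/2$. Hence

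$$|\Lambda_0|\le(2/\delta+1)^p-(2/\delta-1)^p\le2p(3/\delta)^{p-1}\le(12a\ln a)^{p-1}.\tag{2}$$

The set $X(\lambda)$ can jump arbitrarily often as $\lambda$ varies, so it cannot be approximated directly on $\Lambda_0$. The next lemma instead bounds the objective on $X(\lambda)$ by a difference quotient of $F$, which can be.

**Lemma 3.3.** There are random variables $U$ and $Z_\lambda$, $\lambda\in\Lambda$, with the following properties.

(a) $\mathbb EU\le K\sqrt p$, and $Z_\lambda$ is $b_\lambda$-subgaussian, where $b_\lambda=\sqrt{1-\langle\omega,\lambda\rangle^2}\,/(1-t)$.

(b) If $\lambda\in\Lambda$, $x\in X(\lambda)$, $\lambda'\in\Lambda_0$, and $|\lambda-\lambda'|\le\delta$, then

$$\langle d,x\rangle-W\langle\omega,\lambda\rangle\le Z_{\lambda'}+U.$$

**Proof.** Define

$$\xi_\lambda=\frac{\lambda+t\omega}{|\lambda+t\omega|},\qquad Z_\lambda=\frac{F(\xi_\lambda)-F(\lambda)}t,$$

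$$U=\frac{Wt}2+\sup_{|\xi|=1}|F(\xi)-W|+\frac{2\,\Omega(3\delta)}t.$$

The angle between $\lambda$ and $\xi_\lambda$ is at most its tangent, which is at most $tb_\lambda$. Lemma 3.1 therefore gives the assertion about $Z_\lambda$. Also $Wt\le\sqrt p$, and

$$(\delta/t)\sqrt{\ln(4/\delta)}=\sqrt{\ln(4a\ln a)}\,/\ln a\le K.$$

With Lemma 3.2, this proves (a).

For (b), write $|\lambda+t\omega|=1+t\mu$. Then $|\mu|\le1$ and $\mu\le\langle\omega,\lambda\rangle+t/2$. Since $x\in X(\lambda)$,

$$(1+t\mu)F(\xi_\lambda)=h(G(\lambda)+td)\ge F(\lambda)+t\langle d,x\rangle.$$

It follows that

$$\langle d,x\rangle\le Z_\lambda+\mu F(\xi_\lambda)\le Z_\lambda+W\langle\omega,\lambda\rangle+\frac{Wt}2+\sup_{|\xi|=1}|F(\xi)-W|.$$

Since $|\lambda+t\omega|\ge2/3$, we have $|\xi_\lambda-\xi_{\lambda'}|\le3\delta$. Thus $Z_\lambda\le Z_{\lambda'}+2\Omega(3\delta)/t$, and (b) follows. $\square$

The next lemma supplies the lower bounds. Let

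$$\Lambda'=\{\lambda\in\Lambda\mid\lambda_i=0\text{ whenever }\omega_i<0\}.$$

**Lemma 3.4.** Assume that $\kappa\ge0$, and that the extreme points of $X$ are unit vectors with pairwise inner products at most $\tau\in[0,1)$. Let $\lambda^1,\dots,\lambda^T\in\Lambda'$ lie within distance $r$ of $\lambda^\circ$ and have mutual distances at least $\eta$, where $\eta^2k\ge96\ln T$. Then

$$\operatorname{err}(X)\ge\sqrt{2(1-\kappa^2)(1-\tau)\ln T}-\kappa Wr^2-K.$$

**Proof.** For an extreme point $z$, the function $h(g)-\langle g,z\rangle$ is 2-Lipschitz, has mean $W$, and vanishes when $x(g)=z$. By (G1),

$$\Pr(x(g)=z)\le e^{-k/8}.$$

The points $x^j=x(G(\lambda^j))$ are almost surely efficient. For $i\ne j$, the correlation $\rho=\langle\lambda^i,\lambda^j\rangle$ lies in $[0,1-\eta^2/2]$, so $2/(1+\rho)\ge1+\eta^2/4$. By (G4),

$$\Pr(x^i=x^j)\le\sum_z\Pr(x(g)=z)^{1+\eta^2/4}\le e^{-k\eta^2/32}\le T^{-3}.$$

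Hence the $x^j$ are all distinct with probability at least $1-1/T$.

Put $f_j=F(\lambda^\circ)-\langle G(\lambda^\circ),x^j\rangle\ge0$, and let $\bar f$ be the average of the $f_j$. By (1), $\mathbb E\bar f\le Wr^2/2$. The set $J=\{j\mid f_j\le2\bar f\}$ has at least $T/2$ elements. With $g'=G(\omega-\kappa\lambda^\circ)$, we have $d=\kappa G(\lambda^\circ)+g'$, and so

$$v\ge\kappa\,[F(\lambda^\circ)-2\bar f\,]+\max_{j\in J}\langle g',x^j\rangle.\tag{3}$$

The points $x^j$ and the set $J$ depend only on the $c_i$ with $i\le p$ and $\omega_i\ge0$. The vector $g'$ involves none of these, and its covariance is $(1-\kappa^2)I$.

Condition on these $c_i$. The maximum in (3) always has nonnegative conditional mean. When the $x^j$ are distinct, (G3) shows that this mean is at least

$$\sqrt{(1-\kappa^2)(1-\tau)}\,\big(\sqrt{2\ln T}-K\big).$$

Since $\sqrt{2\ln T}/T\le K$, taking expectations in (3) proves the lemma. $\square$

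The last lemma concerns objectives that need not be Gaussian.

**Lemma 3.5.** Let $g$ have independent coordinates in $[-1,1]$ with densities at most $\psi$. For $\alpha>0$, let $S(g)=\{x\in X\mid\langle g,x\rangle\ge h(g)-\alpha\}$. Then, for every $s>0$,

$$\mathbb E\big[s^{-n}\operatorname{vol}(S(g)+[0,s]^n)\big]\le\big(1+4\psi\sqrt{2\alpha}/s\big)^n.$$

**Proof.** Let the subscript $I$ denote projection onto the coordinates in $I\subseteq\{1,\dots,n\}$. Adding the edges of the cube one at a time gives, for any compact convex set $S$,

$$s^{-n}\operatorname{vol}(S+[0,s]^n)=\sum_Is^{-|I|}\operatorname{vol}_{|I|}(S_I),\tag{4}$$

where the term for $I=\emptyset$ is 1.

Fix a nonempty $I$ and the coordinates of $g$ outside $I$. Consider the compact set

$$\Gamma=\{(g_I,x_I)\mid g_I\in[-1,1]^I,\ x\in S(g)\}.$$

For two of its points, adding $\langle g,x-x'\rangle\ge-\alpha$ and $\langle g',x'-x\rangle\ge-\alpha$ gives

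$$\langle g_I-g_I',\,x_I-x_I'\rangle\ge-2\alpha.$$

If $g_I+x_I=g_I'+x_I'$, this means that $|x_I-x_I'|\le\sqrt{2\alpha}$.

The map $(g_I,x_I)\mapsto(g_I+x_I,x_I)$ preserves volume, and $g_I+x_I\in[-2,2]^I$. Hence $\operatorname{vol}\Gamma\le(4\sqrt{2\alpha})^{|I|}$. The density of $g_I$ is at most $\psi^{|I|}$, so

$$\mathbb E\operatorname{vol}_{|I|}(S(g)_I)\le(4\psi\sqrt{2\alpha})^{|I|}.$$

Substitution in (4) completes the proof. $\square$

## 4. Bounding the Error and Approximately Solving Problem (P)

By scaling, we take $R=1$ in the proofs of the theorems.

**Theorem 4.1.** There is an absolute constant $K_0$ such that, in the Gaussian model, for all $n$, $p$, $X$, and $\omega$,

$$\operatorname{err}(X)\le B:=R\left[\sqrt{(p-1)\ln(1+k/p)}+K_0\sqrt p\right].$$

Thus $\kappa\,\mathbb E\,UB\le\mathbb Ev\le\kappa\,\mathbb E\,UB+B$. More strongly, $\mathbb E\Delta(\omega)\le B$, where

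$$\Delta(\omega)=\max\{\langle G(\omega),x\rangle-W\langle\omega,\lambda\rangle\mid\lambda\in\Lambda,\ x\in X(\lambda)\}.$$

**Proof.** Every efficient point lies in some $X(\lambda)$, so $v\le\kappa W+\Delta(\omega)$. By Lemma 3.3, (G2), and (2),

$$\mathbb E\Delta(\omega)\le(1+2/a)\sqrt{2(p-1)\ln(12a\ln a)}+K\sqrt p.$$

Since $a\ge3$, we have $\sqrt{\ln(12a\ln a)}\le\sqrt{\ln a}+K$ and $\sqrt{\ln a}/a\le1$. The right side is therefore at most $\sqrt{(p-1)\ln(a^2)}+K\sqrt p$. Finally, $a^2\le10(1+k/p)$. $\square$

**Remark 4.1.** Dvoretzky's theorem places the image of $X$ under $c_1,\dots,c_{p+1}$, with high probability, between balls of radii $W\pm KR\sqrt p$ when $k\ge Kp$. By the Pythagorean theorem, a point of this image with outer normal $\lambda$ lies within $KR(pk)^{1/4}$ of $W\lambda$. The two inclusions alone give nothing better. The improvement comes from estimating increments of $F$ at the much finer scale $t$.

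**Remark 4.2.** By (G1) and the independence used in (1), $\langle d,x(G(\lambda))\rangle-W\langle\omega,\lambda\rangle$ is $R$-subgaussian for each $\lambda\in\Lambda$. Hence $\mathbb E|v-\kappa W|\le B+R$. Also $\mathbb E|UB-W|\le R$. Thus $v/UB-\kappa\to0$ in probability whenever $k/p\to\infty$. For $\kappa<1$, Markov's inequality bounds the frequency of the relaxation case of Ref. 4:

$$\Pr(v=UB)\le\frac{B+2R}{(1-\kappa)W}.$$

The weights $\lambda^\circ$ depend on $\omega$. The following procedure uses only $C$, $d$, and $X$.

**Solution Procedure.**

(i) If some $\langle c_i,d\rangle$, $i\le p$, is positive, choose $\hat\lambda\in\Lambda$ with $\hat\lambda_i$ proportional to $\max\{\langle c_i,d\rangle,0\}$ for $i\le p$. Otherwise, put all weight on a criterion for which $\langle c_i,d\rangle$ is largest.

(ii) Solve $(\mathrm{LP}_{\hat\lambda})$, breaking ties by maximizing the sum of the criteria. Return the solution $\hat x$.

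**Corollary 4.1.** The point $\hat x$ is efficient, and in the Gaussian model $\mathbb E[v-\langle d,\hat x\rangle]\le2B+3R\sqrt p$.

**Proof.** A point dominating $\hat x$ would lie in $X(\hat\lambda)$ and have a larger criterion sum. So $\hat x$ is efficient. By the definition of $\Delta$,

$$v-\langle d,\hat x\rangle\le\Delta(\omega)+\Delta(-\omega)+W(\kappa-\langle\omega,\hat\lambda\rangle).$$

Put $u_i=\langle c_i,d\rangle/n-\omega_i$ for $i\le p$. Then $\mathbb Eu_i^2=(1+\omega_i^2)/n\le2/n$. Since $\hat\lambda$ maximizes $\sum_{i\le p}(\omega_i+u_i)\lambda_i$ over $\Lambda$, we have $\kappa-\langle\omega,\hat\lambda\rangle\le2|u|$. Now use $W\le R\sqrt n$ and Theorem 4.1. $\square$

The bound $B$ is sharp both in terms of $k$ and, through $k\le n$, in terms of the dimension.

**Theorem 4.2.** In the Gaussian model, let $\omega_{p+1}=1$ and $R=1$, and let $n,p\ge2$.

(a) The standard simplex in $\mathbb R^n$ satisfies

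$$\operatorname{err}(X)=\mathbb Ev\ge\sqrt{(p-1)\ln(1+k/p)}-K\sqrt p.$$

(b) Some polytope in the unit ball of $\mathbb R^n$ satisfies

$$\operatorname{err}(X)=\mathbb Ev\ge\sqrt{(p-1)\ln(1+n/p)}-K\sqrt p.$$

**Proof.** Here $\kappa=0$ and $\Lambda'=\Lambda$. We first show that every polytope as in Lemma 3.4 satisfies

$$\operatorname{err}(X)\ge\sqrt{(1-\tau)(p-1)\ln(1+k/p)}-K\sqrt p.\tag{5}$$

Since $\operatorname{err}(X)\ge0$, we may assume that $y=k/p$ exceeds a large absolute constant. Put

$$L=\ln y,\qquad\eta^2=48L/y,\qquad T=\lceil(2\eta)^{-(p-1)}\rceil.$$

By a volume comparison, the nonnegative part of the unit ball of $\mathbb R^{p-1}$ contains $T$ points with mutual distances at least $\eta$. The map $u\mapsto(u,\sqrt{1-|u|^2},0)$ sends them into $\Lambda$ without decreasing distances.

Since $T\le y^{p/2}$, we have $\eta^2k=48pL\ge96\ln T$. Also

$$\sqrt{2\ln T}\ge\sqrt{(p-1)(L-\ln(192L))}\ge\sqrt{p-1}\,(\sqrt L-K).$$

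Lemma 3.4 now gives (5). Part (a) is the case $\tau=0$.

For (b), we may assume that $n/p$ is large. Put $L=\ln(n/p)$ and $\tau=L^{-1/2}\le1/2$. Let $X$ be the convex hull of a maximal set of unit vectors with pairwise inner products at most $\tau$.

The caps $\{z'\mid\langle z,z'\rangle>\tau\}$ about these vectors cover the sphere, and each has normalized measure at most $e^{-n\tau^2/2}$ (Ref. 18, Lemma 2.2). So there are at least $e^{n\tau^2/2}$ vectors. By (G3), $W\ge(\tau\sqrt n-K)/\sqrt2$, whence $k\ge n/(8L)$. Therefore

$$\sqrt{(1-\tau)\ln(1+k/p)}\ge(1-\tau)\sqrt{L-\ln(8L)}\ge\sqrt L-K,$$

and (b) follows from (5). $\square$

We next determine the leading constant for every objective.

**Theorem 4.3.** Fix $p$ and $\omega$ in the Gaussian model. Let $\ell(k_0)$ be the supremum of $\operatorname{err}(X)/R$ over all $n$, $X$, and $R$ with $k\le k_0$. Then, with $\nu$ as in Cases A–C,

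$$\lim_{k_0\to\infty}\frac{\ell(k_0)}{\sqrt{\ln k_0}}=\sqrt{\nu(1-\kappa^2)}.$$

**Proof.** In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They may depend on $p$ and $\omega$, but not otherwise on $X$.

*Upper bound.* By Theorem 4.1, bounded values of $k$ may be ignored. Let $D(\lambda)=\kappa-\langle\omega,\lambda\rangle$. By Lemma 3.3,

$$v-\kappa W\le\max_{\lambda\in\Lambda_0}[Z_\lambda-WD(\lambda)]+U+W\delta.$$

Since $W\delta\le\sqrt p$, Jensen's inequality gives, for every $\beta>0$,

$$\operatorname{err}(X)\le\frac1\beta\ln\sum_{\lambda\in\Lambda_0}\exp\Big(\frac{\beta^2b_\lambda^2}2-\beta WD(\lambda)\Big)+O(1).\tag{6}$$

Put $s=(\ln k)/W$. We claim that $\{\lambda\in\Lambda\mid D(\lambda)\le s\}$ is covered by $O(s^{-\nu})$ balls of radius $O(s)$.

In Cases A and B,

$$D(\lambda)=\frac\kappa2|\lambda-\lambda^\circ|^2+\sum_{i:\,\omega_i<0}|\omega_i|\lambda_i.$$

Thus $D(\lambda)\le s$ puts $\lambda$ within $O(s)$ of $\Lambda'$, which is part of a sphere of dimension $m-1$. This proves the claim in Case B. In Case A, we also have $|\lambda-\lambda^\circ|=O(\sqrt s)$, so $O(s^{-(m-1)/2})$ balls suffice.

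In Case C, $D(\lambda)\ge|\kappa|(\sum_i\lambda_i-1)$. Thus $D(\lambda)\le s$ implies $\sum_{i\ne j}\lambda_i\lambda_j=O(s)$. The largest coordinate of $\lambda$ is at least $p^{-1/2}$, so all the others are $O(s)$. Hence $\lambda$ is within $O(s)$ of a coordinate vector, and the claim is proved.

Since $s/\delta=k^{o(1)}$, each of these balls contains at most $k^{o(1)}$ points of $\Lambda_0$. So at most $k^{\nu/2+o(1)}$ points of $\Lambda_0$ have $D(\lambda)\le s$. At these points, $b_\lambda^2\le1-\kappa^2+o(1)$.

Take $\beta=y\sqrt{\ln k}$ with $y>0$ fixed. The remaining points contribute at most $|\Lambda_0|\exp(2\beta^2-\beta\ln k)=o(1)$ to the sum in (6). Hence

$$\operatorname{err}(X)\le\Big[\frac\nu{2y}+\frac{y(1-\kappa^2)}2+o(1)\Big]\sqrt{\ln k}.$$

Taking the infimum over $y$ gives the upper bound.

*Lower bound.* We may assume that $\nu>0$, so that $\kappa\ge0$ and $m\ge2$. Take the standard simplex with $n=\lfloor e^{k_0/2}\rfloor$. By (G2) and (G3), $k\le k_0$ and $k/k_0\to1$.

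Put $\eta=(\ln k)/W$. Put $r=W^{-1/2}$ in Case A and $r=1$ in Case B. In both cases, $\kappa Wr^2\le1$.

The part of $\Lambda'$ within distance $r$ of $\lambda^\circ$ has $(m-1)$-dimensional measure of order $r^{m-1}$. It therefore contains $T$ points with mutual distances at least $\eta$, where $T$ is of order $(r/\eta)^{m-1}$. Then

$$2\ln T=(\nu+o(1))\ln k,$$

and $\eta^2k=(\ln k)^2\ge96\ln T$ for large $k$. Lemma 3.4 with $\tau=0$ completes the proof. $\square$

**Remark 4.3.** The limit in Theorem 4.3 is zero exactly when $\kappa=1$ or $m\le1$. One of these always holds when $p=2$ and $\omega_3=0$, in agreement with Theorem 3.3 of Ref. 4. The limit is positive for $p=2$ with $\omega_1,\omega_2\ge0$ and $\omega_3\ne0$. It is also positive for $p=3$ with $\omega_4=0$, $\omega_1,\omega_2>0$, and $\omega_3<0$. Removing either hypothesis of Benson and Sayin thus permits an error that is unbounded relative to $R$.

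**Remark 4.4.** A longer fixed list of weighted sums does not remove this error. By Remark 4.2 and (G2), the best of the solutions for $N$ weight vectors chosen in advance has expected objective value at most $\kappa W+R\sqrt{2\ln N}$. Hence $k^{o(1)}$ such programs cannot improve the constant in Theorem 4.3.

For an independent objective, Theorem 4.1 says that $\mathbb Ev/R$ is at most of order $\sqrt{p\ln(2+n/p)}$, although $\mathbb E\,UB/R$ can be of order $\sqrt n$. The last theorem shows that such a gap needs neither Gaussian criteria nor any symmetry of the criteria.

**Theorem 4.4.** Let the entries of $C$ be independent, with values in $[-1,1]$ and densities at most $\phi$.

(a) For $0<\epsilon\le1$, the set $X_E$ can be covered by at most $N$ balls of radius $\epsilon R$ centered in $X$, where $N\ge1$ depends on $C$ and

$$\mathbb EN\le e\,\big(65\,p^3\phi^2n^{7/2}/\epsilon^2\big)^{p-1}.$$

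(b) Let $d$ be independent of $C$. Assume that $d$ is standard Gaussian or has independent mean-zero entries in $[-1,1]$. Then

$$\mathbb Ev\le KR\sqrt{p\ln(2np\phi)}.$$

**Proof.** Put

$$q=\lceil64p^3\phi^2n^{7/2}/\epsilon^2\rceil,\qquad\alpha=2p\sqrt n/q,\qquad s=\epsilon/\sqrt n.$$

Let $Q$ be the set of nonnegative vectors in $\mathbb R^p$ whose entries are multiples of $1/q$ and sum to one. Then $|Q|\le(q+1)^{p-1}$.

An efficient point $x$ maximizes $\langle C^T\lambda,\cdot\rangle$ for some $\lambda\ge0$ with entries summing to one. Choose $\lambda'\in Q$ with $|\lambda_i-\lambda_i'|\le1/q$ for all $i$. Then $|C^T(\lambda-\lambda')|\le p\sqrt n/q$. Since $X$ has diameter at most 2, we get $x\in S(C^T\lambda')$, in the notation of Lemma 3.5.

In each set $S=S(C^T\lambda')$, choose a maximal subset with mutual distances at least $s$ in the maximum norm. The balls of radius $\epsilon$ about its points cover $S$. The translates of $[0,s]^n$ by these points have disjoint interiors. We may therefore take

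$$N=\sum_{\lambda'\in Q}s^{-n}\operatorname{vol}\big(S(C^T\lambda')+[0,s]^n\big).$$

Some entry of $\lambda'$ is at least $1/p$. Hence $C^T\lambda'$ has independent coordinates in $[-1,1]$ with densities at most $p\phi$. By the choice of $q$, we have $4p\phi\sqrt{2\alpha}/s\le1/n$. Lemma 3.5 gives $\mathbb EN\le e(q+1)^{p-1}$. Since $\phi\ge1/2$, this proves (a).

For (b), take $\epsilon=n^{-1/2}$ and condition on $C$. For each center $z$, the variable $\langle d,z\rangle$ is 1-subgaussian. By (G2) and Jensen's inequality,

$$\mathbb Ev\le\mathbb E\sqrt{2\ln N}+\epsilon\,\mathbb E|d|\le\sqrt{2\ln\mathbb EN}+1,$$

and (b) follows from (a). $\square$

**Example 4.1.** Randomness of the criteria cannot be omitted. Let $z^j$ range over the vertices of a cube inscribed in the unit ball of $\mathbb R^{n-2}$. Choose distinct numbers $t_j\in(0,1)$, and let

$$X=\operatorname{conv}\{(z^j,t_j,-t_j^2)\}.$$

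Take the last two coordinates as the criteria. The $j$th point is the unique maximizer of $2t_jx_{n-1}+x_n$, so every extreme point is efficient and $v=UB$ for every $d$. Here we may take $R=\sqrt3$, while $\mathbb Ev\ge\sqrt{2(n-2)/\pi}$ for standard Gaussian $d$.

## 5. Conclusions

In the Gaussian model, the bicriterion rule of Benson and Sayin has an approximate counterpart for any number of criteria, with or without linear dependence, on every compact polyhedron. One weighted-sum program has expected error at most $R[\sqrt{(p-1)\ln(1+k/p)}+O(\sqrt p)]$. This is negligible beside the expected relaxation value when $k$ is much larger than $p$; the bound gives no small relative error otherwise. It is sharp for independent objectives, and Theorem 4.3 gives the worst-case leading constant for every fixed $p$ and $\omega$.

When $k/p$ is large, the optimal value of problem (P) is close to $\kappa\,UB$, so the relaxation is a poor estimate unless $\kappa$ is near one. For criteria with bounded densities, we have bounded the optimal value only for an independent, centered objective. The error of a single linear program for dependent objectives in that model is left open.

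## References

1. PHILIP, J., *Algorithms for the Vector Maximization Problem*, Mathematical Programming, Vol. 2, pp. 207–229, 1972.
2. BENSON, H. P., *Optimization over the Efficient Set*, Journal of Mathematical Analysis and Applications, Vol. 98, pp. 562–580, 1984.
3. KUNO, T., *Linear Optimization over Efficient Sets*, RIMS Kôkyûroku, Vol. 1676, Kyoto University, 2010.
4. BENSON, H. P., and SAYIN, S., *Optimization over the Efficient Set: Four Special Cases*, Journal of Optimization Theory and Applications, Vol. 80, pp. 3–18, 1994.
5. ECKER, J. G., and SONG, J. H., *Optimizing a Linear Function over an Efficient Set*, Journal of Optimization Theory and Applications, Vol. 83, pp. 541–563, 1994.
6. STEUER, R. E., *Random Problem Generation and the Computation of Efficient Extreme Points in Multiple Objective Linear Programming*, Computational Optimization and Applications, Vol. 3, pp. 333–347, 1994.
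7. GORDON, Y., *Some Inequalities for Gaussian Processes and Applications*, Israel Journal of Mathematics, Vol. 50, pp. 265–289, 1985.
8. SCHECHTMAN, G., *A Remark Concerning the Dependence on ε in Dvoretzky's Theorem*, Lecture Notes in Mathematics, Springer, Vol. 1376, pp. 274–277, 1989.
9. AMELUNXEN, D., LOTZ, M., McCOY, M. B., and TROPP, J. A., *Living on the Edge: Phase Transitions in Convex Programs with Random Data*, Information and Inference, Vol. 3, pp. 224–294, 2014.
10. RÖGLIN, H., and TENG, S. H., *Smoothed Analysis of Multiobjective Optimization*, Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, pp. 681–690, 2009.
11. MOITRA, A., and O'DONNELL, R., *Pareto Optimal Solutions for Smoothed Analysts*, SIAM Journal on Computing, Vol. 41, pp. 1266–1284, 2012.
12. PISIER, G., *Probabilistic Methods in the Geometry of Banach Spaces*, Lecture Notes in Mathematics, Springer, Vol. 1206, pp. 167–241, 1986.
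13. CHATTERJEE, S., *Superconcentration and Related Topics*, Springer, Cham, Switzerland, 2014.
14. MINTY, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
15. ISERMANN, H., *Proper Efficiency and the Linear Vector Maximum Problem*, Operations Research, Vol. 22, pp. 189–191, 1974.
16. BOUCHERON, S., LUGOSI, G., and MASSART, P., *Concentration Inequalities*, Oxford University Press, Oxford, England, 2013.
17. O'DONNELL, R., *Analysis of Boolean Functions*, Cambridge University Press, New York, New York, 2014.
18. BALL, K., *An Elementary Introduction to Modern Convex Geometry*, Flavors of Geometry, Edited by S. Levy, Cambridge University Press, pp. 1–58, 1997.
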